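# Approximation by Superpositions of a Sigmoidal Function with Frozen Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Cybenko's approximation theorem remains true, with essentially optimal rates, when all input and output weights are fixed in advance and only the thresholds depend on the target. For every continuous sigmoidal function there are weights for $N$ units with which every function of smoothness $r<n$ on the $n$-dimensional cube is uniformly approximated to order $(N/\log^{3/2}N)^{-r/n}$. For the logistic function and similar activations the logarithm disappears, every $r>0$ is allowed, and the weights may be drawn at random. In particular, the output weights may be random signs. The resulting order $N^{-r/n}$ is the best possible for $N$ parameters that depend continuously on the target.

**Key words.** Neural networks, Approximation rates, Thresholds, Random weights.

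## 1. Introduction

A network with one hidden layer of $N$ units computes a function of $x\in\mathbb R^n$ of the form

$$G_\theta(x)=\sum_{j=1}^N\alpha_j\,\sigma(y_j^{\mathrm T}x+\theta_j).\tag{1}$$

We call $\alpha_j\in\mathbb R$ and $y_j\in\mathbb R^n$ the *weights* and $\theta_j\in\mathbb R$ the *thresholds*. The activation $\sigma$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Cybenko [C] proved that, for continuous sigmoidal $\sigma$, these sums are dense among the continuous functions on the unit cube. Related results appeared in [F] and [HSW], and [LLPS] extended the theorem to all continuous nonpolynomial activations.

In these theorems all $(n+2)N$ parameters may depend on the target. Our main result is that the $N$ thresholds suffice, at little or no cost in the number of units.

Much is known about that number when output weights are adjustable. For targets of smoothness $r$, Mhaskar [Mh] obtained the error $N^{-r/n}$ with smooth activations. For the step function this order is obtained, for $r<(n+1)/2$, in [P], [YZ], and [MSX]. It cannot be improved by a continuous choice of $O(N)$ parameters [DHM]. For standard activations, arbitrary choices gain at most a logarithm [MM]. Recently Li, Mao, and Xu [LMX] and Fu and Wang [FW] obtained optimal Sobolev orders with prescribed hidden layers. For a random hidden layer, [FW] gives $(N/\log N)^{-r/n}$ in $L^2$, with fitted output weights of polynomial size.

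Less is known when the output weights are fixed. Shklyaev [S] gave conditions for density when they all equal one, with the input weights adjustable. The closest work is that of Williams *et al.* [W]. They proved that, for a class of activations including the ReLU, sufficiently wide networks with random weights approximate continuous functions by adjusting thresholds alone. Their proof switches off everything outside a small subnetwork that happens to be suitable, and so requires very large widths. In our Theorem 3 the width is within a constant factor of Mhaskar's.

One case of the problem is easy. If $\sigma$ is smooth, two identical units with enormous opposite output weights imitate an adjustable multiple of $\sigma'$, and [Mh] can be applied. This device is unavailable for general continuous $\sigma$, for bounded output weights, and for independently drawn weights. Those are the cases treated here.

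Both of our constructions start from the Radon inversion formula, which was introduced into this subject in [CD]. For general $\sigma$ we replace ridge functions by random staircases, a form of the stratified sampling of [Ma]. For random weights we combine Cybenko's duality argument with Graves' open mapping iteration [G] and a sampling inequality of Marcinkiewicz–Zygmund type (compare [MNW]). The deconvolution step and the scale of the input weights also occur in [FW]. Linearization about cancelling pairs of units is familiar from [COB], and moving nodes instead of changing their weights is the principle behind spherical designs [BRV].

Section 2 proves two deterministic theorems. Section 3 applies them to random networks and decision regions, Section 4 gives lower bounds, and Section 5 compares the results and lists open questions.

## 2. Main Results

Let $I_n=[0,1]^n$ and $R=\sqrt n+1$. We write $\|\cdot\|$ for the uniform norm on $I_n$ and for the total variation norm on the space $M(I_n)$ of signed measures. For $r>0$, the space $C^r(I_n)$ consists of the functions whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$. The unit sphere $S\subset\mathbb R^n$ carries geodesic distance and normalized measure $d\xi$; for $n=1$ it has two points. Constants $C$ may change from line to line.

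**Definition.** A *weight system* is a list $W=(\alpha_j,y_j)_{j\le N}$. Its error on $f\in C(I_n)$ is

$$e(f,W)=\inf_{\theta\in\mathbb R^N}\|f-G_\theta\|.$$

Letting the thresholds tend to $-\infty$ shows that $e(f,W)\le\|f\|$.

**Theorem 1.** *Let $\sigma$ be a bounded sigmoidal function, for example any continuous one. For each $N\ge2$ there is a weight system $W_N$ with $N$ units such that*

$$e(f,W_N)\le C\,(1+\|f\|_{C^r})\Big(\frac{\log^{3/2}N}{N}\Big)^{r/n}$$

*whenever $0<r<n$ and $\|f\|_{C^r}\le N$. The constant depends only on $n$, $r$, and $\sup|\sigma|$, and $W_N$ does not depend on $r$. In particular, $e(f,W_N)\to0$ for every $f\in C(I_n)$.*

We first record a standard decomposition, valid for all $r>0$. Higher-order reflections in the faces of the cube, followed by a cutoff, extend $f$ to a function $F$ supported in $|x|\le R$. The extension is linear and is bounded for both the uniform and the $C^r$ norms.

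Fix a smooth even function $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $\chi_0=\chi$ and $\chi_k(\rho)=\chi(2^{-k}\rho)-\chi(2^{1-k}\rho)$ for $k\geq 1$. Define $F_k$ by $\hat F_k(\omega)=\chi_k(|\omega|)\hat F(\omega)$, so that $F=\sum_kF_k$. Fourier inversion in polar coordinates gives

$$F_k(x)=\int_Sp_k(\xi,\xi^{\mathrm T}x)\,d\xi,\qquad p_k(\xi,t)=c_n\int_{\mathbb R}|\rho|^{n-1}\chi_k(\rho)\hat F(\rho\xi)e^{i\rho t}\,d\rho,\tag{2}$$

where $p_k$ is real. With $|g|_*^2=\int_{\mathbb R}(g^2+g'^2)$, we have

$$\|F_k\|_\infty\le C2^{-kr}\|f\|_{C^r},\qquad \|p_k\|_\infty\le C2^{k(n-1-r)}\|f\|_{C^r},\tag{3}$$

$$\int_S|p_k(\xi,\cdot)|_*^2\,d\xi\le C2^{k(n+1-2r)}\|f\|_{C^r}^2.\tag{4}$$

For $k=0$ these bounds are immediate. For $k\ge1$ the convolution kernels involved are dilates of Schwartz functions with vanishing moments. Taylor's formula therefore gives the first bound in (3), and the same bound for $\|F_k\|_2$. It also gives the second, because $\hat F(\rho\xi)$ is the Fourier transform of the $C^r$ function $t\mapsto\int_{\xi^{\mathrm T}x=t}F$. Finally, Plancherel's theorem bounds the left side of (4) by $C2^{k(n+1)}\|F_k\|_2^2$.

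**Lemma 1.** *Let $\sigma$ be bounded and sigmoidal, and let $N$ be large in terms of $n$. Let directions $\xi_l\in S$ and positive integers $m_l$ be given, with $\sum_lm_l\le N/(30\log N)$. There is a weight system $W$ with $N$ units such that, for all $g_l\in C^1(\mathbb R)$ with $|g_l|,|g_l'|\le N^4$,*

$$e\Big(\sum_lg_l(\xi_l^{\mathrm T}x),\,W\Big)\le C\Big(\log N\sum_l\frac{|g_l|_*^2}{m_l^2}\Big)^{1/2}+\frac CN .$$

**Proof.** We first fix the weights. Call the powers of two in $[N^{-2},2N^5]$ *amplitudes*. There are at most $15\log N$ of them. For each $l$ and each amplitude $w$, take $m_l$ units with output weight $w$ and $m_l$ with output weight $-w$, all with direction $\xi_l$. Any remaining units get output weight zero and are ignored.

Let $\delta=N^{-7}$. Give unit $j$ the set of *offsets* $(o_j+\delta\mathbb Z)\cap[-R-1,R+1]$. An offset $b$ of a unit with direction $\xi$ defines the hyperplane $\xi^{\mathrm T}x=b$. Since any $n+1$ directions are linearly dependent, for almost every choice of the $o_j$ no point lies on hyperplanes of $n+1$ different units. Fix such a choice. By compactness there is $d\in(0,1)$ such that each $x\in I_n$ is within $d$ of hyperplanes of at most $n$ units.

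Let $H$ be the indicator function of $[0,\infty)$, and choose $\lambda$ so that $|\sigma(\lambda t)-H(t)|\le N^{-8}$ for $|t|\ge d$. A unit with direction $\xi$ gets input weight $\lambda\xi$. This defines $W$. We will use thresholds $-\lambda b$, where $b$ is an offset.

Now let the $g_l$ be given. On $[-R,R]$ write $g_l=g_l^+-g_l^-$, where $g_l^\pm$ are nonnegative, nondecreasing, $N^4$-Lipschitz, and bounded by

$$V_l=|g_l(-R)|+\int_{-R}^R|g_l'|\le\min\{N^5,\;C|g_l|_*\}.$$

Let $w_l$ be the least amplitude that is at least $V_l/m_l$. Then

$$\sum_lw_l^2\le C\sum_l|g_l|_*^2/m_l^2+CN^{-3}.\tag{5}$$

Take independent variables $U_l^\pm$, uniform on $[0,1)$. The staircase

$$t\mapsto w_l\big\lfloor g_l^\pm(t)/w_l+U_l^\pm\big\rfloor$$

has expectation $g_l^\pm(t)$ and is within $w_l$ of it. On $[-R,R]$ it is a sum of at most $m_l$ steps $w_lH(t-b)$ with $|b|\le R$. Assign these steps in order to the units belonging to $l$ that have weight $\pm w_l$, and round each $b$ up to an offset of its unit. Give all unused units offsets greater than $R$.

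For $|t|\le\sqrt n$, the rounded staircase $X_l^\pm(t)$ lies between the values of the unrounded one at $t-\delta$ and at $t$. Hence

$$|X_l^\pm(t)-g_l^\pm(t)|\le2w_l,\qquad|\mathbb EX_l^\pm(t)-g_l^\pm(t)|\le N^{-3}.$$

Put $X(x)=\sum_l(X_l^+-X_l^-)(\xi_l^{\mathrm T}x)$. Its expectation is within $2N^{-2}$ of the target.

There are at most $CN^8$ possible hyperplanes. They divide $I_n$ into at most $CN^{8n}$ sets on each of which every realization of $X$ is constant. Hoeffding's inequality and a union bound therefore give a realization with

$$\|X-\mathbb EX\|\le C\Big(\log N\sum_lw_l^2\Big)^{1/2}.$$

Replacing $H(t)$ by $\sigma(\lambda t)$ changes $X$ by at most $n(1+\sup|\sigma|)\max_lw_l+2N^{-2}$. Together with (5), this proves the lemma. ∎

**Proof of Theorem 1.** Bounded values of $N$ are covered by $e(f,W)\le\|f\|$, so let $N$ be large. Put $T=N/\log^{3/2}N$, and let $\ell$ be the largest integer with $2^{\ell n}\le T$. For $0\le k\le\ell$ put $D_k=\lceil12R2^k+20\log N\rceil$.

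By Carathéodory's theorem there is a positive quadrature rule on $S$ with at most $CD_k^{n-1}$ nodes that is exact for polynomials of degree $D_k$. Call its nodes $\xi_{kl}$ and its coefficients $v_{kl}$. By repeating nodes we may assume $v_{kl}\le D_k^{1-n}$. Taylor's formula shows that the rule integrates $e^{i\xi^{\mathrm T}z}$ with error at most $2^{1-D_k}\le2N^{-13}$ when $|z|\le D_k/6$.

By (2), both $p_k(\xi,\xi^{\mathrm T}x)$, for $x\in I_n$, and $|p_k(\xi,\cdot)|_*^2$ are superpositions of such exponentials. The total masses are at most $CN\|f\|_{C^r}$ and $CN^3\|f\|_{C^r}^2$, respectively. Put $g_{kl}=v_{kl}\,p_k(\xi_{kl},\cdot)$. Then (3) and (4) give

$$\Big\|f-\sum_{k\le\ell}\sum_lg_{kl}(\xi_{kl}^{\mathrm T}x)\Big\|\le CT^{-r/n}\|f\|_{C^r},$$

$$\sum_l|g_{kl}|_*^2\le CD_k^{1-n}2^{k(n+1-2r)}\|f\|_{C^r}^2 .$$

Also $|g_{kl}|,|g_{kl}'|\le C2^{k(n+1)}\|f\|_{C^r}\le N^4$.

Assign to each node of level $k$ the integer

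$$m_k=\Big\lceil\frac{c_1N}{(\ell-k+1)^2D_k^{n-1}\log N}\Big\rceil .$$

The number of nodes is $o(N/\log N)$. Thus, if $c_1=c_1(n)$ is small, these integers sum to at most $N/(30\log N)$. Let $W_N$ be the system given by Lemma 1. It depends on neither $f$ nor $r$. The error in that lemma is at most

$$\frac{C\|f\|_{C^r}}{T}\sum_{k\le\ell}(\ell-k+1)^2D_k^{(n-1)/2}2^{k((n+1)/2-r)}+\frac CN .$$

The terms with $2^k\ge\log N$ are at most $C(\ell-k+1)^22^{k(n-r)}$. The others together are bounded by a power of $\log N$. Since $r<n$, the sum is at most $CT^{1-r/n}$, which proves the estimate. The last assertion follows by approximating a continuous function by a fixed smooth one. ∎

For the usual smooth activations we can remove the logarithm and the restriction on $r$, and we need much less control over the weights.

**Definition.** A sigmoidal function is *regular of order* $\beta>0$ if $K=\sigma'$ is a Schwartz function and, for some $a_1,a_2>0$,

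$$e^{-a_1(1+|\rho|^\beta)}\le|\hat K(\rho)|\le a_1e^{-a_2|\rho|^\beta}\qquad(\rho\in\mathbb R).$$

The logistic function $1/(1+e^{-t})$ has $\hat K(\rho)=\pi\rho/\sinh\pi\rho$ and is regular of order $1$. The normal distribution function is regular of order $2$.

For small $h>0$ write $L=\log(1/h)$ and $\tau=L^{-3}$, and fix a maximal $2h$-separated set $\Xi\subset S$.

**Definition.** Let $a,\lambda>0$. Two units $(\alpha,\lambda\xi)$ and $(\alpha',\lambda\xi')$ form a *pair at* $\zeta\in\Xi$ if $\xi,\xi'\in S$ are within $h$ of $\zeta$ and

$$\operatorname{dist}(\xi,\xi')\le\tau h,\qquad a\le\alpha\le2a,\qquad|\alpha+\alpha'|\le\tau .$$

A weight system is *$(h,a,\lambda)$-paired* if it contains a family of disjoint pairs having, at each $\zeta\in\Xi$, at least $3R/h$ pairs with $\alpha+\alpha'\ge0$ and at least $3R/h$ further pairs with $\alpha+\alpha'\le0$.

Such systems exist with $O(h^{-n})$ units and all output weights equal to $\pm a$.

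**Theorem 2.** *Let $\sigma$ be regular of order $\beta$, and let $r,M,a>0$. There is $c_0>0$ such that the following holds for each $c\in(0,c_0]$ and all sufficiently small $h$. If a weight system is $(h,a,\lambda)$-paired and*

$$c\le\lambda hL^{1/\beta}\le c_0,$$

*then there are thresholds $\theta(f)$, continuous in $f$ for the uniform norm, such that*

$$\|f-G_{\theta(f)}\|\le C(h/c)^r\qquad\text{whenever }\|f\|_{C^r}\le M .$$

*Here $c_0$ and $C$ depend only on $n,\sigma,r,M,a$.*

The sums $G_\theta$ do not form a linear space, so the Hahn–Banach argument of [C] does not apply directly. The following version of Graves' theorem takes its place.

**Lemma 2.** *Let $\Phi:[-\delta,\delta]^J\to C(I_n)$ be continuously differentiable, let $\varphi_j=\partial_j\Phi(0)$, and let $\varepsilon>0$. For $\mu\in M(I_n)$ put*

$$[\mu]=\sum_j\Big|\int\varphi_j\,d\mu\Big|+\varepsilon\|\mu\|.$$

*Assume that*

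$$\sum_j\Big|\int(\partial_j\Phi(u)-\varphi_j)\,d\mu\Big|\le\tfrac14[\mu]\qquad\text{for all }u,\mu.\tag{6}$$

*Then for every $g\in C(I_n)$ satisfying*

$$\Big|\int(g-\Phi(0))\,d\mu\Big|\le\tfrac\delta4[\mu]\qquad\text{for all }\mu\tag{7}$$

*there is $u$, depending continuously on $g$, with $\|g-\Phi(u)\|\le\varepsilon\delta$.*

**Proof.** Give $\mathbb R^J\times C(I_n)$ the norm $\max\{\|u\|_\infty,\|v\|\}$. The linear map $(u,v)\mapsto\sum u_j\varphi_j+\varepsilon v$ is onto $C(I_n)$ and induces an equivalent quotient norm $\|\cdot\|_{\rm q}$ there. The dual norm is $[\mu]$. By the Hahn–Banach and Riesz theorems,

$$\|g\|_{\rm q}=\sup_{\mu\ne0}\Big|\int g\,d\mu\Big|\Big/[\mu].$$

A bounded linear surjection between Banach spaces has a continuous, possibly nonlinear, right inverse $E$ with $\|Eg\|\le2\|g\|_{\rm q}$. This is the Bartle–Graves theorem in the form of [Mi, Proposition 7.2].

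By (6), the remainder $\Gamma(u)=\Phi(u)-\Phi(0)-\sum u_j\varphi_j$ is $\frac14$-Lipschitz into the quotient norm. Put $\Psi(u,v)=\Phi(u)+\varepsilon v$, and define $z_k=(u^k,v^k)$ by

$$z_0=0,\qquad z_{k+1}=z_k+E(g-\Psi(z_k)).$$

Then $g-\Psi(z_{k+1})=\Gamma(u^k)-\Gamma(u^{k+1})$. Starting from (7), induction gives $\|g-\Psi(z_k)\|_{\rm q}\le2^{-k}\delta/4$ and $\|z_{k+1}-z_k\|\le2^{-k}\delta/2$. The iterates therefore stay in the ball of radius $\delta$ and converge uniformly in $g$. Their limit $(u,v)$ is continuous in $g$ and satisfies $g-\Phi(u)=\varepsilon v$. ∎

To verify (6) and (7) we study the integrals that occur in Cybenko's definition of a discriminatory function. Fix $\mu\in M(I_n)$ with $\|\mu\|=1$. For a function $\kappa$ on $\mathbb R$, define

$$\mathcal R\kappa(\xi,b)=\int_{I_n}\kappa(\xi^{\mathrm T}x-b)\,d\mu(x),\qquad(\xi,b)\in S\times\mathbb R .$$

A *derivative of order $q$* is a product of $q$ vector fields, each being $\partial_b$ or one of the rotation fields $\xi^{(i)}\partial_{i'}-\xi^{(i')}\partial_i$. These fields span every tangent space of $S\times\mathbb R$. For $p=1,\infty$, let $\|\psi\|_{(p)}$ be the $L^p(\mathbb R)$ norm of $b\mapsto\int_S|\psi(\xi,b)|\,d\xi$.

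**Lemma 3.** *Let $p\in\{1,\infty\}$, let $\kappa\in L^p(\mathbb R)$ have spectrum in $[-s,s]$ with $s\ge1$, and let $D\ge12\sqrt n\,s$ be an integer. Every derivative $Z$ of order $q$ satisfies*

$$\|Z\mathcal R\kappa\|_{(p)}\le C_qD^q\big(\|\mathcal R\kappa\|_{(p)}+2^{-D}\|\kappa\|_p\big).$$

**Proof.** Consider functions that are polynomials of degree at most $D$ in $\xi$ and have spectrum in $[-D,D]$ in $b$. Each field preserves this class and increases the norm by a factor of at most $D$. This is Bernstein's inequality. It holds in both norms because the Riesz interpolation formulas express the derivative as a combination of rotations, or of translations, of total mass $D$.

Now expand

$$\mathcal R\kappa(\xi,b)=\sum_{l\ge0}\frac{\kappa^{(l)}(-b)}{l!}\int(\xi^{\mathrm T}x)^l\,d\mu(x).$$

For $l>D$ the $l$th term has norm at most $(s\sqrt n)^l\|\kappa\|_p/l!\le4^{-l}\|\kappa\|_p$. Apply Bernstein's inequality with degree $D$ to the sum over $l\le D$, and with degree $l$ to each later term. ∎

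For the rest of this section we work in the setting of Theorem 2. We will choose a small $\gamma\in(0,1)$, then $c_0\le1$ depending on $\gamma$, and finally take $h$ small. *The constants $C$ do not depend on $\gamma$, $c_0$, or $c$.* For small $h$ we have $h^{-1/2}\le\lambda\le h^{-1}$.

Let $s$ be the power of two in $(\gamma/(2h),\gamma/h]$. List as $(\zeta_j,b_j)$, $1\le j\le J$, the points of

$$\Xi\times\big(h\mathbb Z\cap[-R-h,R+h]\big),$$

and put $U_j=\{(\xi,b):\operatorname{dist}(\xi,\zeta_j)\le2/s,\ |b-b_j|\le2/s\}$. Write

$$\sigma_\lambda(t)=\sigma(\lambda t),\qquad K_\lambda=\sigma_\lambda',\qquad Q=\mathcal R\sigma_\lambda,\qquad P=\mathcal RK_\lambda .$$

**Lemma 4.** *Let $\xi_j\in S$ be within $h$ of $\zeta_j$, and put $\Lambda=\sum_j|P(\xi_j,b_j)|+h^r$. If $\gamma$, $c_0$, and $h$ are sufficiently small, in that order, then*

$$\|P\|_{(1)}\le Ch^n\Lambda,\qquad\sum_j\sup_{U_j}|\nabla P|\le Cs\Lambda,\qquad\sum_j\sup_{U_j}|\nabla Q|\le CL^2\Lambda .$$

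**Proof.** Put $\eta=h^{n+r}$ and $A=\|P\|_{(1)}+\eta$. The manifold $S\times\mathbb R$ has dimension $n$, and the sets $U_j$ overlap at most $C(sh)^{-n}$ times. The Sobolev embedding $W^{n,1}\subset L^\infty$, rescaled to $U_j$, gives for smooth $\psi$

$$\sum_j\sup_{U_j}|\psi|\le Ch^{-n}\sum_{q=0}^ns^{-q}\max_{\operatorname{ord}Z=q}\int_S\int_{|b|\le R+1}|Z\psi|\,db\,d\xi.\tag{8}$$

*High frequencies.* Let $K^{\rm hi}$ have Fourier transform $(1-\chi(\rho/s))\hat K(\rho/\lambda)$. Rescale by $\lambda$ and use the inequality $\|g\|_1^2\le C\|\hat g\|_2\|(\hat g)'\|_2$. The first factor is exponentially small by regularity, and the second is bounded because $\hat K$ is a Schwartz function. For some $a_3=a_3(\sigma)>0$ we obtain

$$\|(K^{\rm hi})^{(q)}\|_1\le C\lambda^qe^{-a_3(s/\lambda)^\beta}\le\eta\qquad(0\le q\le n+1).\tag{9}$$

The last inequality holds for small $c_0$, since $(s/\lambda)^\beta\ge(\gamma/(2c_0))^\beta L$.

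*Derivatives of $P$.* Apply Lemma 3 to $K_\lambda-K^{\rm hi}$ with $D=\lceil12\sqrt n\,s\rceil$, and use (9) for the rest. This gives $\|ZP\|_{(1)}\le Cs^qA$ for derivatives of order $q\le n+1$. By (8),

$$\sum_j\sup_{U_j}|\nabla P|\le Csh^{-n}A.\tag{10}$$

*Sampling.* The integral of $|P|$ over $|b|>R$ is at most $\int_{|t|>\lambda}|K|\le\eta$. Every other point is within $2h$ in $\xi$ and within $h$ in $b$ of some $(\zeta_j,b_j)$. Hence

$$A\le2\eta+Ch^n\sum_j\Big(|P(\xi_j,b_j)|+h\sup_{U_j}|\nabla P|\Big)\le Ch^n\Lambda+C\gamma A.$$

For small $\gamma$ it follows that $A\le Ch^n\Lambda$. Together with (10), this proves the first two assertions.

*Derivatives of $Q$.* Let $v_k$ be the primitive, vanishing at $-\infty$, of the inverse Fourier transform of $\chi_k$. Then

$$\sigma_\lambda=\sum_{2^k\le s}\kappa_k+\kappa^{\rm hi},\qquad\kappa_k=K_\lambda*v_k,\qquad(\kappa^{\rm hi})'=K^{\rm hi},$$

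and $\mathcal R\kappa_k(\xi,b)=\int v_k(t)P(\xi,b+t)\,dt$. Take $p=1$ for $k\ge1$ and $p=\infty$ for $k=0$. In both cases $\|v_k\|_p\le C2^{-k}$, so

$$\|\kappa_k\|_p\le C2^{-k},\qquad\|\mathcal R\kappa_k\|_{(p)}\le C2^{-k}\|P\|_{(1)}.$$

Apply Lemma 3 with $D=\lceil12\sqrt n\,2^k+2(n+r)L\rceil$. We have $2^{-D}\le\eta$, $D\le Cs$, and $2^{-k}D\le CL$. Therefore

$$\|Z\mathcal R\kappa_k\|_{(p)}\le CLs^{q-1}A\qquad(1\le q=\operatorname{ord}Z\le n+1).$$

There are at most $CL$ values of $k$. Also $\|Z\mathcal R\kappa^{\rm hi}\|_{(1)}\le C\eta$ by (9), because $q\ge1$. Applying (8) to the first derivatives of $Q$ gives $\sum_j\sup_{U_j}|\nabla Q|\le CL^2h^{-n}A\le CL^2\Lambda$. ∎

**Proof of Theorem 2.** We assign a different pair $(\alpha_j,\lambda\xi_j)$, $(\alpha_j',\lambda\xi_j')$ at $\zeta_j$ to each node $(\zeta_j,b_j)$. Write $d_j=\alpha_j+\alpha_j'$. For each $\zeta\in\Xi$ there are at most $3R/h$ nodes. We go through them in order of increasing $b$, choosing a pair with $d_j\le0$ if the sum of the preceding $d$'s at $\zeta$ is nonnegative, and a pair with $d_j\ge0$ otherwise. All these partial sums then lie in $[-\tau,\tau]$.

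The unused units receive fixed thresholds so negative that their total contribution is at most $h^r$. The other units form

$$\Phi(u)(x)=\sum_j\Big(\alpha_j\sigma_\lambda(\xi_j^{\mathrm T}x-b_j+u_j)+\alpha_j'\sigma_\lambda(\xi_j'^{\mathrm T}x-b_j)\Big).$$

Only thresholds depend on $u$. We apply Lemma 2 with $\varepsilon=h^r$ and $\delta=c_2/s$, where $c_2\le1$. It suffices to consider $\|\mu\|=1$. Since

$$\int\partial_j\Phi(u)\,d\mu=\alpha_jP(\xi_j,b_j-u_j),$$

we have $\Lambda\le C[\mu]$. By Lemma 4, the left side of (6) is at most $C\delta s\Lambda\le Cc_2[\mu]$. We fix $c_2$, independently of $\gamma$, so that (6) holds.

*The initial network.* We have

$$\begin{aligned}\int\Phi(0)\,d\mu={}&\sum_j\alpha_j\big(Q(\xi_j,b_j)-Q(\xi_j',b_j)\big)\\&+\sum_jd_j\big(Q(\xi_j',b_j)-Q(\zeta_j,b_j)\big)+\sum_jd_jQ(\zeta_j,b_j).\end{aligned}$$

The first two sums are at most $C\tau h\sum_j\sup_{U_j}|\nabla Q|$ in modulus. Summation by parts in $b$ gives the same bound for the third, apart from one boundary term for each of the $O(h^{1-n})$ points $\zeta$. That term is at most $\tau h^{n+r}$, because $|Q(\zeta,b)|\le\int_{-\infty}^{-\lambda}|K|$ for $b\ge R$. Thus

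$$\Big|\int\Phi(0)\,d\mu\Big|\le C\tau hL^2\Lambda\le Ch[\mu].\tag{11}$$

*The target.* For $T\ge1$, let $w_T$ have Fourier transform $\chi(\rho/(2T\lambda))/\hat K(\rho/\lambda)$. The lower bound on $|\hat K|$ and the inequality used for (9) give $\|w_T\|_1\le Ce^{CT^\beta}$. If $2^k\le T\lambda$, then $p_k=K_\lambda*w_T*p_k$, with convolution in the second variable. By (2) and (3),

$$\Big|\int F_k\,d\mu\Big|=\Big|\int_S\int_{\mathbb R}(w_T*p_k)\,P\,db\,d\xi\Big|\le Ce^{CT^\beta}2^{k(n-1-r)}\|P\|_{(1)}.\tag{12}$$

Choose $c_3\le1$ so that $T_0=c_3L^{1/\beta}$ satisfies $e^{CT_0^\beta}\le h^{-r/2}$, and put

$$g=\sum_{2^k\le T_0\lambda}F_k .$$

Since $c_3c/h\le T_0\lambda\le1/h$, (3) gives $\|f-g\|\le C(h/c)^r$. Use (12) with $T=1$ when $2^k\le\lambda$ and with $T=T_0$ otherwise. As $\lambda^{-r}\le h^{r/2}$, we obtain

$$\Big|\int g\,d\mu\Big|\le Ch^{1-n}\big(1+h^{-r/2}\lambda^{-r}\big)\|P\|_{(1)}\le Ch[\mu].\tag{13}$$

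Finally, $\delta\ge c_2h/\gamma$, and the constants in (11) and (13) do not depend on $\gamma$. Hence (7) holds once $\gamma$ is small. Lemma 2 gives $u$ with $\|g-\Phi(u)\|\le h^r$. The maps $f\mapsto g$ and $g\mapsto u$ are continuous for the uniform norm, which completes the proof. ∎

## 3. Application to Artificial Neural Networks

Randomly drawn weights are paired with overwhelming probability. Consequently the weights in Theorem 2 need not be designed.

**Theorem 3.** *Let $\sigma$ be regular of order $\beta$, for example logistic, and let $r,M>0$. Let the $\alpha_j$ have any fixed symmetric distribution other than the point mass at zero, for example that of a random sign. Let the $y_j$ be uniform on the sphere of radius*

$$\lambda=c_*N^{1/n}(\log N)^{-1/\beta},$$

*where $c_*>0$ is a sufficiently small constant, and let all the weights be independent.*

*There are $C,c'>0$ such that, for large $N$, the following holds with probability at least $1-\exp(-c'N^{1/n})$. There is a continuous choice of thresholds $f\mapsto\theta(f)$ for which*

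$$\|f-G_{\theta(f)}\|\le CN^{-r/n}\qquad\text{for all }f\text{ with }\|f\|_{C^r}\le M .$$

**Proof.** Choose $a>0$ with $\mathbb P(a\le|\alpha_1|\le2a)>0$, and put $h=C_1N^{-1/n}$. The open caps of radius $h$ about the points of $\Xi$ are disjoint. The expected number of units with direction in a given cap and with $|\alpha_j|\in[a,2a]$ is at least a constant times $Nh^{n-1}=C_1^n/h$. Fix $C_1$ so that this expectation is at least $120R/h$. By Chernoff's inequality, every cap contains at least $60R/h$ such units, except with probability $Ch^{1-n}e^{-c''/h}$ for some $c''>0$.

Divide the product of each cap with $[a,2a]$ into at most $C\tau^{-n}$ cells, of diameter at most $\tau h$ in the direction and at most $\tau$ in $|\alpha|$. Within each cell group the units in twos, without looking at their signs. Since $\tau^{-n}=o(1/h)$, every cap has at least $24R/h$ groups.

Conditionally on the directions and magnitudes, the signs are independent and uniform. With probability $\frac14$ the member of a group with larger $|\alpha|$ is positive and the other negative, ties being broken by index. This gives a pair with $\alpha+\alpha'\ge0$. With probability $\frac14$ the signs are reversed, giving a pair with $\alpha+\alpha'\le0$. Chernoff's inequality now shows that every cap has at least $3R/h$ pairs of each kind, with an exceptional probability of the same form as before.

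The system is then $(h,a,\lambda)$-paired. Since $\lambda hL^{1/\beta}\to c_*C_1n^{-1/\beta}$, Theorem 2 applies when $c_*$ is small. ∎

The results of [C] on decision regions also have a version with frozen weights.

**Theorem 4.** *Let $\sigma$ be bounded and sigmoidal, and let $0<\Delta\le\frac12$. There is one weight system with $O(\Delta^{-n}\log^{3/2}(1/\Delta))$ units that has the following property. For any nonempty $A_0,A_1\subset I_n$ at distance at least $\Delta$, some thresholds give $G_\theta<\frac12$ on $A_0$ and $G_\theta>\frac12$ on $A_1$.*

**Proof.** The function $f=\min\{1,\operatorname{dist}(\cdot,A_0)/\Delta\}$ satisfies $\|f\|_{C^{1/2}}\le C\Delta^{-1/2}$. Theorem 1 with $r=\frac12$ gives $e(f,W_N)<\frac12$ as soon as $N/\log^{3/2}N\ge C\Delta^{-n}$. ∎

## 4. Lower Bounds for Various Activation Functions

We now examine how far the rates could be improved. Parts (a) and (c) below are known, from [DHM] and [MM] respectively. Their short proofs are included to cover every real $r>0$.

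**Theorem 5.** *Let $r>0$ and let $N$ be large. Below, $c$ denotes a positive constant independent of $N$.*

(a) *For any activation, any weight system with $N$ units, and any continuous choice of thresholds on the unit ball of $C^r(I_n)$, some $f$ in that ball has error at least $cN^{-r/n}$.*

(b) *Let $\sigma$ be regular of order $\beta$, and let $N^{1/(2n)}\le\lambda\le N^{1/n}$. Some $f$ in that ball is at distance at least $c(\lambda\log^{1/\beta}N)^{-r}$ from all sums (1) with $|\alpha_j|\le N$ and $|y_j|\le\lambda$.*

(c) *For $\sigma(t)=\min\{1,\max\{0,t\}\}$, some $f$ in that ball is at distance at least $c(N\log N)^{-r/n}$ from all sums (1).*

(d) *There is a continuous nondecreasing sigmoidal function such that, for every $\epsilon>0$, the function $x_1$ is at distance at least $c_\epsilon N^{-1-\epsilon}$ from all sums (1).*

**Proof.** Take $J$ disjointly supported translates in $I_n$ of a smooth bump of diameter comparable to $J^{-1/n}$. On their span, $\|f\|_{C^r}\le CJ^{r/n}\|f\|$.

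For (a), take $J=N+1$. By the Borsuk–Ulam theorem, some $f$ in the span with $\|f\|=J^{-r/n}/C$ receives the same thresholds as $-f$. One of the two has error at least $\|f\|$.

For (c), a uniform error smaller than $J^{-r/n}/C$ on the whole ball would let the networks realize every sign pattern at the centers of the bumps. For fixed $n$, these piecewise linear networks have Vapnik–Chervonenkis dimension $O(N\log N)$ [BMM]. Take $J$ just above that bound.

For (b), the upper bound on $|\hat K|$ gives $|\sigma^{(k)}|\le(C_2k^{1/\beta})^k$ for $k\ge1$. Put

$$k=\lceil(3+r)\log_2N\rceil,\qquad\delta=(C_2k^{1/\beta}\lambda)^{-1},\qquad f(x)=c\,\delta^r\cos(\pi x_1/\delta).$$

Then $k\delta\le1$, and $\|f\|_{C^r}\le1$ if $c$ is small. Take the $k$th difference at the origin with step $\delta$ in $x_1$. Its modulus is $c2^k\delta^r$ for $f$ and at most $N^2$ for $G_\theta$. Hence $\|f-G_\theta\|\ge c\delta^r-2^{-k}N^2\ge c\delta^r/2$.

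For (d), construct a Cantor set in $[0,1]$ by keeping, at step $k\ge1$, the two end subintervals of relative length $1/(k+2)$. Let $\sigma$ be its Cantor function, extended by $0$ and $1$. Any $j$ consecutive steps multiply the number of intervals by $2^j$ and divide their length by at least $j!$. It follows that, for every $\epsilon\in(0,1)$, the part of the set in any interval of length $l$ is covered by $C_\epsilon m^\epsilon$ intervals of length $l/m$.

Divide the edge of $I_n$ along the $x_1$-axis into $m$ equal segments. Each unit is then nonconstant on at most $C_\epsilon m^\epsilon$ of them. If $m^{1-\epsilon}>C_\epsilon N$, the whole sum is constant on some segment, and its error there is at least $1/(2m)$. Since $\epsilon$ is arbitrary, (d) follows. ∎

By (a), the order in Theorem 3 is optimal among all activations and weight systems when the thresholds are chosen continuously. By (b), it is the exact order for the networks of that theorem with a bounded output distribution, however the thresholds are chosen. Part (b) also shows that, with bounded output weights, input weights of smaller order cannot attain it.

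Theorem 1 together with (c) and (d) determines the best exponent that Cybenko's hypothesis guarantees. The supremum of the $\nu$ for which every continuous sigmoidal function gives error $O(N^{-\nu})$ on the unit ball of $C^r(I_n)$ is

$$\min\{r/n,\,1\}.$$

This value is the same whether all parameters are adjustable or only the thresholds.

## 5. Summary

The approximation property of networks with one hidden layer survives the freezing of all weights. For an arbitrary continuous sigmoidal function, the worst-case exponent is unchanged. For regular sigmoidal functions, the full order $N^{-r/n}$ is attained with random weights. Table 1 compares these statements with earlier ones.

**Table 1**

| Activation | Adjustable | Other parameters | Error for smoothness $r$ | Reference |
|---|---|---|---|---|
| Continuous sigmoidal | $\alpha,y,\theta$ | None | Density | [C] |
| Smooth nonpolynomial | $\alpha$ | Designed | $N^{-r/n}$ | [Mh] |
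| Logistic, error function | $\alpha$ | Random | $(N/\log N)^{-r/n}$ in $L^2$ | [FW] |
| ReLU and related | $\theta$ | Random | Density | [W] |
| Bounded sigmoidal | $\theta$ | Designed | $(N/\log^{3/2}N)^{-r/n}$, $r<n$ | Theorem 1 |
| Regular sigmoidal | $\theta$ | Random, $\alpha=\pm1$ allowed | $N^{-r/n}$, all $r>0$ | Theorem 3 |

Three questions are left open. We do not know whether the logarithm in Theorem 1 is necessary. Our proof of Theorem 3 uses input weights of a common length, so it does not cover Gaussian input weights. Finally, the theorems establish that good thresholds exist; they do not show that gradient descent finds them.

## References

[BMM] P. L. Bartlett, V. Maiorov, and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, *Neural Comput.*, **10** (1998), 2159–2173.

[BRV] A. Bondarenko, D. Radchenko, and M. Viazovska, Optimal asymptotic bounds for spherical designs, *Ann. of Math.*, **178** (2013), 443–452.

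[CD] S. M. Carroll and B. W. Dickinson, Construction of neural nets using the Radon transform, *Proceedings of the International Joint Conference on Neural Networks*, 1989.

[COB] L. Chizat, E. Oyallon, and F. Bach, On lazy training in differentiable programming, *Advances in Neural Information Processing Systems*, **32** (2019).

[C] G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems*, **2** (1989), 303–314.

[DHM] R. A. DeVore, R. Howard, and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.*, **63** (1989), 469–478.

[FW] Z. Fu and Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797, 2026.

[F] K. Funahashi, On the approximate realization of continuous mappings by neural networks, *Neural Networks*, **2** (1989), 183–192.

[G] L. M. Graves, Some mapping theorems, *Duke Math. J.*, **17** (1950), 111–114.

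[HSW] K. Hornik, M. Stinchcombe, and H. White, Multilayer feedforward networks are universal approximators, *Neural Networks*, **2** (1989), 359–366.

[LLPS] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks*, **6** (1993), 861–867.

[LMX] J. Li, T. Mao, and J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520, 2026.

[MM] V. Maiorov and R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, *Adv. Comput. Math.*, **13** (2000), 79–103.

[Ma] Y. Makovoz, Random approximants and neural networks, *J. Approx. Theory*, **85** (1996), 98–109.

[MSX] T. Mao, J. W. Siegel, and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, preprint, 2024.

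[Mh] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.*, **8** (1996), 164–177.

[MNW] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, *Math. Comp.*, **70** (2001), 1113–1130.

[Mi] E. Michael, Continuous selections. I, *Ann. of Math.*, **63** (1956), 361–382.

[P] P. P. Petrushev, Approximation by ridge functions and neural networks, *SIAM J. Math. Anal.*, **30** (1998), 155–189.

[S] K. Shklyaev, Approximation by sums of shifts and dilations of a single function and neural networks, *J. Approx. Theory*, **291** (2023), 105915.

[W] E. Williams *et al.*, Expressivity of neural networks with random weights and learned biases, *International Conference on Learning Representations*, 2025.

[YZ] Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561, 2023.
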